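\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{eg}{Example}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\mo}{\mu_\oplus}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf 1}

\title{Wasserstein Temporal Gradients in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Wasserstein temporal gradient is the velocity field of the conditional Fr\'echet mean of a time-indexed random distribution. On an interval it is known to be estimable at the rate $n^{-1/5}$ from $n$ distributions. We show that local geodesic regression attains this rate in every dimension, given polynomially many observations per distribution, and that the rate is minimax optimal. Besides smoothness of the mean curve, only density bounds are required. The random transport maps need no regularity, and the law of the noise need not be continuous in time. The main tool is a quadratic growth inequality for the empirical Fr\'echet function. In dimension one, the density bounds can be dropped and the sufficient sample size per distribution falls from $n^{6/5}$ to $n^{2/5}$.

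\medskip\noindent\textit{Key words and phrases}: Multivariate distributions, Wasserstein barycenter, Geodesic regression, Variance inequality, Minimax rate.
\end{abstract}

\section{Introduction}

A flow of probability measures in the Wasserstein space is driven by a velocity field (Ambrosio et al., 2008). Chen and M\"uller (2021) posed the problem of estimating this field when the distributions that generate the data scatter randomly around the flow. They called the velocity of the conditional Fr\'echet mean the Wasserstein temporal gradient. For distributions on an interval, they obtained the rate $n^{-1/5}$ with difference quotients of local Fr\'echet regression fits (Petersen and M\"uller, 2019). Their analysis uses the fact that Fr\'echet means on the line are averages of quantile functions. It therefore does not cover the joint evolution of two variables, such as income and wealth.

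In higher dimensions, Yi et al.\ (2026) determined minimax rates for the velocity when the observations are drawn from the flow itself. Pooling the observations then estimates the flow. For random distributions, pooling estimates their mixture, which in general differs from their Fr\'echet mean. Work on regression with multivariate random distributions (e.g., Fan and M\"uller, 2024; Park and Gaynanova, 2026) concerns the mean and not its velocity. Even without a time index, fast rates for the mean have relied on strongly convex transport potentials (Chewi et al., 2020; Le Gouic et al., 2023; Li et al., 2026), a property that does not follow from density bounds (Wang, 1995). Under density and support conditions on the responses, Carlier et al.\ (2024) proved that the Fr\'echet function grows at least like the sixth power of the distance to its minimizer, which leads to much slower rates.

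Our aim is to obtain the rate $n^{-1/5}$ in every dimension without assumptions on the random transport maps. We fit one Wasserstein geodesic to the data in a time window and use its velocity as the estimate. The central step is to show that the fitting criterion grows quadratically, uniformly over all candidates, if the mean has a density bounded above and below and a positive fraction of the responses have bounded densities. To our knowledge, this yields the first rate for Wasserstein temporal gradients of multivariate random distributions. We also show that the rate is optimal, and that the condition on the responses cannot be dropped in dimension two or more.

Section~\ref{sec:pre} describes the target and the model. The estimate and the results are in Section~\ref{sec:est}, and all proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Optimal Transport in the Wasserstein Space}

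Let $\W$ be the set of probability measures on $\D=[0,1]^d$. The squared Wasserstein distance $d_W^2(\mu,\nu)$ is the minimum of $\int|x-z|^2\dd\pi(x,z)$ over couplings $\pi$ of $\mu$ and $\nu$. We write $g\#\mu$ for the image of $\mu$ under $g$ and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. If $\mu$ has a density, then by Brenier's theorem the optimal coupling is induced by a map $\Upsilon_{\mu,\nu}$, which is the $\mu$-a.e.\ unique gradient of a convex function that pushes $\mu$ to $\nu$ (Villani, 2003, Theorem 2.12). The logarithmic map is $\mathrm{Log}_\mu\nu=\Upsilon_{\mu,\nu}-\id$.

For $\mathbf z=(z_-,z_+)\in\D^2$ and $s\in[-1,1]$, put
\[
\mathbf z(s)=\tfrac{1-s}2\,z_-+\tfrac{1+s}2\,z_+ .
\]
Let $\mathcal G$ be the weakly compact set of probability measures on $\D^2$ that are optimal couplings of their own marginals. For $\pi\in\mathcal G$, let $\pi_s$ be the law of $\mathbf z(s)$ under $\pi$. The curves $s\mapsto\pi_s$ are the constant speed geodesics of $\W$.

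\subsection{Wasserstein Temporal Gradients}

Let $(T,P)$ be a random element of $[0,1]\times\W$, and fix a version of the conditional law of $P$ given $T$. The conditional Fr\'echet mean $\mo(\tau)$ minimizes
\[
F(\nu,\tau)=\E[d_W^2(P,\nu)\mid T=\tau]
\]
over $\nu\in\W$. Following Chen and M\"uller (2021), the Wasserstein temporal gradient at $t\in(0,1)$ is
\begin{equation}\label{eq:V}
V_t=\lim_{\Delta\to0}\Delta^{-1}\,\mathrm{Log}_{\mo(t)}\mo(t+\Delta),
\end{equation}
where we take the limit in $L^2(\mo(t))$.

Fix $t$ and constants $L>0$, $M\ge2$, $p\in(0,1]$ and $0<h_0\le\min\{t,1-t,1/(2L)\}$. We assume
\begin{itemize}
\item[(A1)] There is a function $\psi$ on $\D$ with $L$-Lipschitz gradient such that
\[
d_W\big(\mo(t+\Delta),(\id+\Delta\nabla\psi)\#\mo(t)\big)\le L\Delta^2\qquad\text{for }|\Delta|\le h_0 .
\]
\item[(A2)] For $|\tau-t|\le h_0$, $\mo(\tau)$ has a density on $\D$ with values in $[1/M,M]$.
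\item[(A3)] For $|\tau-t|\le h_0$, given $T=\tau$, the probability that $P$ has a density bounded above by $M$ is at least $p$.
\end{itemize}
Under these conditions the means are unique, by \eqref{eq:var} below, and $V_t=\nabla\psi$, by Lemma~\ref{lem:geo}. Condition (A1) is the multivariate counterpart of the bounds that Chen and M\"uller (2021) place on second derivatives of the mean quantile function.

\begin{eg}
Suppose $\mo(\tau)=\Psi_\tau\#\mo(t)$, where $\Psi_t=\id$, the velocity $\partial_\tau\Psi_\tau|_{\tau=t}$ is an $L$-Lipschitz gradient field, and $|\partial_\tau^2\Psi_\tau|\le2L$. Then Taylor's formula gives (A1).
\end{eg}

\begin{eg}
Take any curve $\mo$ satisfying (A2). Let $S(x)=(\one\{x_j>U_j\})_{j\le d}$, where the $U_j$ are independent and uniform on $[0,1]$. Given $T=\tau$, let $P=\frac12(\id+S)\#\mo(\tau)$ with probability $p(\tau)$, and $P=S\#\mo(\tau)$ otherwise, where $p(\cdot)\ge p$ is measurable. Both maps are gradients of convex functions and have mean $\id$, so $\mo$ is the conditional Fr\'echet mean. Condition (A3) holds with bound $2^dM$, although all transport maps are discontinuous and all responses have disconnected support.
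\end{eg}

\section{Estimation and Theory}\label{sec:est}

\subsection{Distribution Estimation}

Let $(T_i,P_i)$, $i=1,\dots,n$, be independent copies of $(T,P)$. We observe $T_i$ and conditionally independent draws $X_{i1},\dots,X_{im_i}$ from $P_i$, and we estimate $P_i$ by their empirical measure $\wh P_i$. Fully observed distributions are included as the case $m_i=\infty$, $\wh P_i=P_i$. We require
\begin{itemize}
\item[(D1)] The $m_i$ are nonrandom and $\min_i m_i\ge m\ge2$.
\end{itemize}
The effect of sampling will be expressed through
\[
\alpha_m=m^{-1}\ \ (d=1),\qquad \alpha_m=m^{-1}\log m\ \ (d=2),\qquad \alpha_m=m^{-2/d}\ \ (d\ge3),
\]
with $\alpha_\infty=0$.

\subsection{Estimation of Wasserstein Temporal Gradients}

For a bandwidth $h\in(0,h_0]$, let $s_i=(T_i-t)/h$ and $J=\{i:|s_i|\le1\}$. Take any measurable choice of
\begin{equation}\label{eq:fit}
\wh\pi\in\operatorname*{argmin}_{\pi\in\mathcal G}\ \sum_{i\in J}d_W^2(\wh P_i,\pi_{s_i}).
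\end{equation}
A minimizer exists by compactness, and $\wh\pi_0$ estimates $\mo(t)$. Least squares fitting of geodesics is an established idea; see Fletcher (2013) for manifolds, Sch\"otz (2022) for a localized version in metric spaces, and Karimi et al.\ (2020) for measure-valued lines.

The support of $\wh\pi$ is monotone, that is, $(z_--z_-')\cdot(z_+-z_+')\ge0$ for any two of its points. On the support, the velocity $(z_+-z_-)/(2h)$ is therefore a $1/h$-Lipschitz function of the position $\mathbf z(0)$. Our estimate $\wh V_t$ extends this function to $\D$. Its coordinates are
\[
\wh V_{t,j}(x)=\frac1h\,\min_{\mathbf z\in\operatorname{supp}\wh\pi}\Big\{\frac{z_{+,j}-z_{-,j}}2+|x-\mathbf z(0)|\Big\},\qquad j=1,\dots,d,
\]
so $\wh V_t$ is $\sqrt d/h$-Lipschitz. The bandwidth is the only tuning parameter. On the design we impose
\begin{itemize}
\item[(R1)] $T$ has a density with values in $[1/M,M]$ on $[t-h_0,t+h_0]$.
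\end{itemize}

\subsection{Parallel Transport}

Chen and M\"uller (2021) move their estimate to the tangent space at $\mo(t)$ before comparing it with $V_t$. The corresponding operation here is
\[
\Gamma\wh V_t=\wh V_t\circ\Upsilon_{\mo(t),\wh\pi_0},
\]
which agrees with theirs for $d=1$. Since $\wh V_t$ is defined on all of $\D$, it can also be compared with $V_t$ directly. We bound both errors.

\subsection{Rates of Convergence}

Throughout, $c$ and $C$ denote positive constants that depend only on $d,L,M,p$ and $h_0$.

\begin{thm}\label{thm:main}
Assume (A1)--(A3), (D1) and (R1). For all $d\ge1$, $n\ge1$ and $h\in(0,h_0]$,
\[
\E\Big[\|\wh V_t-V_t\|_{\mo(t)}^2+\|\Gamma\wh V_t-V_t\|_{\mo(t)}^2+\frac{d_W^2(\wh\pi_0,\mo(t))}{h^2}\Big]
\le C\Big(h^2+\frac1{nh^3}+\frac{\alpha_m}{h^2}\Big).
\]
With $h=h_0\max\{n^{-1/5},\alpha_m^{1/4}\}$, the right side is at most $C(n^{-2/5}+\alpha_m^{1/2})$. In particular,
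\[
\|\Gamma\wh V_t-V_t\|_{\mo(t)}=O_p(n^{-1/5})
\]
if $d=2$ and $m\gtrsim n^{4/5}\log n$, or if $d\ge3$ and $m\gtrsim n^{2d/5}$.
\end{thm}

The proof rests on Proposition~\ref{prop:growth} in the Appendix, a uniform empirical version of the inequality
\begin{equation}\label{eq:var}
F(\nu,\tau)-F(\mo(\tau),\tau)\ge c\,d_W^2(\nu,\mo(\tau)),\qquad \nu\in\W,\quad|\tau-t|\le h_0 ,
\end{equation}
which we obtain from (A2) and (A3) alone. Chewi et al.\ (2020) derived such an inequality from strong convexity of the potentials. We use instead that the random potential has mean $|x|^2/2$. Its oscillation about a tangent plane on a given ball of radius $r$ is thus of order $r^2$ with high probability. For a response with bounded density, this makes it costly to move mass within the ball. A single response need not have this property on all balls, so we split a test function into localized pieces and control each piece by the responses that suit it.

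On the line, the same estimate needs neither (A2) nor (A3), and fewer observations suffice. Let $q_\tau$ be the quantile function of $\mo(\tau)$ and $\|\cdot\|$ the norm of $L^2(0,1)$.

\begin{thm}\label{thm:one}
Let $d=1$ and $m_i=m$, and assume (R1). Suppose that $\mo(t)$ is atomless and that, for some $L$-Lipschitz function $v$, $\|q_{t+\Delta}-q_t-\Delta v\|\le L\Delta^2$ for $|\Delta|\le h_0$. Then, for $h\in(0,h_0]$,
\[
\E\|\Gamma\wh V_t-V_t\|^2_{\mo(t)}\le C\Big(h^2+\frac1{nh^3}+\frac1m\Big).
\]
\end{thm}

Equal sample sizes can be arranged by discarding observations. The other hypotheses follow from those of Theorem~1 of Chen and M\"uller (2021). For the rate $n^{-1/5}$, that theorem asks that each $P_i$ be estimated with mean squared error $O(n^{-3/5})$. This amounts to $m\gtrsim n^{6/5}$ in general, and to $m\gtrsim n^{3/5}$ for responses with regular densities. By Theorem~\ref{thm:one}, $m\gtrsim n^{2/5}$ suffices in both cases. The proof uses the linearity of expected order statistics in the quantile function, as in Bigot et al.\ (2018).

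For the lower bounds, let $\mathcal F$ be the class of laws of $(T,P)$ that satisfy (A1)--(A3) and (R1). Define $\mathcal F'$ in the same way, with (A3) replaced by the requirement that $P$ is almost surely atomless and the conditional Fr\'echet means are unique.

\begin{thm}\label{thm:low}
Let $m_i=m\le\infty$. With infima taken over all estimates $\widetilde V$,
\begin{align*}
\text{\rm(a)}\quad&\inf_{\widetilde V}\sup_{\mathcal F}\E\|\widetilde V-V_t\|^2_{\mo(t)}\ge c\big(n^{-2/5}+(nm)^{-2/(d+3)}\big)&&\text{for }d\ge1,\\
\text{\rm(b)}\quad&\inf_{\widetilde V}\sup_{\mathcal F'}\E\|\widetilde V-V_t\|^2_{\mo(t)}\ge c&&\text{for }d\ge2 .
\end{align*}
\end{thm}

Thus $n^{-1/5}$ is the minimax rate in every dimension whenever $\alpha_m\lesssim n^{-4/5}$. Atomless responses, which suffice for $d=1$, do not even allow uniform consistency for $d\ge2$.

We do not determine the optimal dependence on $m$. For $d\ge3$, our results show that $m\gtrsim n^{(d-2)/5}$ is necessary for the rate $n^{-1/5}$ and that $m\gtrsim n^{2d/5}$ is sufficient. For univariate Fr\'echet means without a time index, the sharp dependence was found by Bourarach et al.\ (2026). We also leave open the efficient computation of \eqref{eq:fit} for $d\ge2$, and the case of means with moving support, which (A2) excludes.

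\appendix
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\section*{Appendix: Derivation of the Theorems}

\subsection{Derivation of Theorem~\ref{thm:main}}

We write $\mu=\mo(t)$, $V=\nabla\psi$ and $N=nh$. Balls $B(x,r)$ are closed, and $\Pi$ is the Euclidean projection onto $\D$. The symbols $\E'$ and $\mathbb P'$ refer to fixed values of $T_1,\dots,T_n$. Only indices with $|T_i-t|\le h_0$ are considered, and $\mu_i=\mo(T_i)$.

By (A2) and Brenier's theorem, there is a unique continuous convex function $\varphi_i$ on $\D$ with $\varphi_i(0)=0$ and $\nabla\varphi_i\#\mu_i=P_i$. Its gradient lies in $\D$ a.e. By uniqueness and the Arzel\`a--Ascoli theorem, it depends continuously, hence measurably, on $(\mu_i,P_i)$. Let $\varphi_i^*(y)=\max_{x\in\D}\{x\cdot y-\varphi_i(x)\}$. Then
\[
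\varphi_i(z)=\max_{y\in\D}\{z\cdot y-\varphi_i^*(y)\}
\]
on $\D$, and we use this formula to extend $\varphi_i$ to $\R^d$. For $z\in\R^d$, $y\in\D$ and $\nu\in\W$, define
\[
H_i(z,y)=\varphi_i(z)+\varphi_i^*(y)-z\cdot y,\qquad
\varepsilon_i(z)=\tfrac12|z|^2-\varphi_i(z),\qquad
G_i(\nu)=\min_\pi\int H_i\dd\pi,
\]
where the minimum is over couplings of $\nu$ and $\wh P_i$. We have $H_i\ge0$, and $H_i(x,\nabla\varphi_i(x))=0$ for a.e.\ $x\in\D$. Expanding $\frac12|z-y|^2$ gives
\begin{equation}\label{eq:split}
\tfrac12d_W^2(\nu,\wh P_i)=G_i(\nu)+\int\varepsilon_i\dd\nu+\int\big(\tfrac12|y|^2-\varphi_i^*(y)\big)\dd\wh P_i(y).
\end{equation}
Without changing the law of the data, we may take $X_{ij}=\nabla\varphi_i(X^0_{ij})$, where under $\mathbb P'$ the $X^0_{ij}$ are independent draws from $\mu_i$, independent of $P_i$. Let $\rho_i$ be their empirical measure, with $\rho_i=\mu_i$ if $m_i=\infty$. Then $\wh P_i=\nabla\varphi_i\#\rho_i$.

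We first state three auxiliary results and deduce the theorem from them. Put $\Phi_s=\id+shV$ and $\bar\mu_s=\Phi_s\#\mu$.

\begin{lem}\label{lem:geo}
Assume (A1) and (A2), and let $|s|\le1$.
\begin{itemize}
\item[(a)] $\Phi_s$ is a $\frac32$-Lipschitz bijection of $\D$ with a $2$-Lipschitz inverse, and $V_t=V$.
\item[(b)] The curve $s\mapsto\bar\mu_s$ is generated by an element of $\mathcal G$.
\item[(c)] If $(\Phi_{-1}X_-,\Phi_1X_+)$ has law in $\mathcal G$ and $X_\pm\sim\nu_\pm$, then $\|X_+-X_-\|_{L^2}^2\le6\,d_W^2(\nu_-,\nu_+)$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:noise}
Assume (A2) and (D1).
\begin{itemize}
\item[(a)] $\E'\varepsilon_i=0$ on $\D$, and $\E'\varepsilon_i\ge0$ on $\R^d$.
\item[(b)] $\E'G_i(\sigma)\le\frac12\E'd_W^2(\rho_i,\sigma)$ for nonrandom $\sigma\in\W$, and $\E'd_W^2(\rho_i,\mu_i)\le C\alpha_m$.
\item[(c)] Let $\Xi(\mathbf z)=\sum_{i\in J}\varepsilon_i(\mathbf z(s_i))$. For $\lambda>0$ and $\mathbf x\in\D^2$, the variable
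\[
A_\lambda(\mathbf x)=\sup_{\mathbf z\in\D^2}\{\Xi(\mathbf x)-\Xi(\mathbf z)-\lambda|\mathbf z-\mathbf x|^2\}
\]
satisfies $\E'A_\lambda(\mathbf x)\le C|J|/\lambda$.
\end{itemize}
\end{lem}

\begin{prop}\label{prop:growth}
Assume (A2) and (A3). Fix the design points, a set $I$ of $k\ge1$ indices, and bijections $\Psi_i$ of $\D$, $i\in I$, such that $\Psi_i$ and $\Psi_i^{-1}$ are $2$-Lipschitz. There is a random variable $R\ge0$ with $\E'R\le C$ such that almost surely, simultaneously for all $\nu\in\W$ and all $\nu_i\in\W$,
\[
k\,d_W^2(\mu,\nu)\le R+C_*\sum_{i\in I}\Big[G_i(\nu_i)+d_W^2(\rho_i,\Psi_i\#\mu)+d_W^2(\nu_i,\Psi_i\#\nu)\Big].
\]
The constant $C_*\ge1$ depends only on $d$, $M$ and $p$.
\end{prop}

To obtain \eqref{eq:var}, take $T_i=t$, $m_i=\infty$, $\Psi_i=\id$ and $\nu_i=\nu$. By \eqref{eq:split} and Lemma~\ref{lem:noise}(a), $2\E'G_i(\nu)=F(\nu,t)-F(\mu,t)$. Take expectations, divide by $k$ and let $k\to\infty$. The same argument applies with $\tau$ in place of $t$.

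\begin{proof}[Proof of Theorem~\ref{thm:main}]
For given data, let $\mathbf Z=(Z_-,Z_+)\sim\wh\pi$ on an auxiliary probability space, to which the $L^2$ norms below refer. Let $X_\pm=\Phi_{\pm1}^{-1}Z_\pm$, with laws $\nu_\pm$, and put
\[
w=\max\{d_W(\mu,\nu_-),d_W(\mu,\nu_+)\}\le\sqrt d .
\]
Lemma~\ref{lem:geo}(c) gives $\|X_+-X_-\|_{L^2}\le5w$. Since $\mathbf Z(s)-\Phi_sX_+=\frac{1-s}2(\Phi_{-1}X_--\Phi_{-1}X_+)$, and symmetrically for $X_-$,
\begin{equation}\label{eq:ends}
d_W(\wh\pi_s,\Phi_s\#\nu_\pm)\le4(1\mp s)\,w .
\end{equation}
Let $X\sim\mu$ be optimally coupled with $X_+$, and let $\mathbf X=(\Phi_{-1}X,\Phi_1X)$. Then $\|X-X_+\|_{L^2}\le w$ and $\|X-X_-\|_{L^2}\le6w$, so
\begin{equation}\label{eq:couple}
\|\mathbf Z-\mathbf X\|_{L^2}\le10w .
\end{equation}
We have $\mathbf X(0)=X$, $2hV(X)=\Phi_1X-\Phi_{-1}X$ and $2h\wh V_t(\mathbf Z(0))=Z_+-Z_-$. Hence $\|\mathbf Z(0)-X\|_{L^2}$ and $h\|\wh V_t(\mathbf Z(0))-V(X)\|_{L^2}$ are at most $10w$. As $\wh V_t$ is $\sqrt d/h$-Lipschitz, each of the three losses in the theorem is at most $Cw^2/h^2$. It remains to show
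\begin{equation}\label{eq:goal}
\E w^2\le C(h^4+N^{-1}+\alpha_m).
\end{equation}

Let $\delta=(32C_*)^{-1/2}$ and $I_\pm=\{i:1-\delta\le\pm s_i\le1\}$. Let $\Omega$ be the event that both sets have at least $\delta N/(2M)$ elements. By (R1) and Chebyshev's inequality, $\mathbb P(\Omega^c)\le C/N$.

On $\Omega$, apply Proposition~\ref{prop:growth} to $I_+$ and to $I_-$ with $\Psi_i=\Phi_{s_i}$, obtaining variables $R_+$ and $R_-$. Use the inequality for the sign that attains the maximum in $w$, with $\nu=\nu_\pm$ and $\nu_i=\wh\pi_{s_i}$. By \eqref{eq:ends}, the last terms in the sum contribute at most $16C_*\delta^2|I_\pm|w^2=|I_\pm|w^2/2$. With $b_i=d_W(\rho_i,\bar\mu_{s_i})$, and because $G_i\ge0$, we get for a constant $c_1>0$
\begin{equation}\label{eq:lower}
c_1Nw^2\le R_++R_-+\sum_{i\in J}\big[G_i(\wh\pi_{s_i})+b_i^2\big].
\end{equation}
By Lemma~\ref{lem:geo}(b), $\bar\mu$ is a competitor in \eqref{eq:fit}. Hence \eqref{eq:split} shows that $\sum_{i\in J}[G_i(\wh\pi_{s_i})-G_i(\bar\mu_{s_i})]$ is at most the mean of $\Xi(\mathbf X)-\Xi(\mathbf Z)$ over the auxiliary space. By \eqref{eq:couple},
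\begin{equation}\label{eq:upper}
\sum_{i\in J}G_i(\wh\pi_{s_i})\le\sum_{i\in J}G_i(\bar\mu_{s_i})+100\lambda w^2+\int A_\lambda(\Phi_{-1}x,\Phi_1x)\dd\mu(x).
\end{equation}
By (A1) and Lemma~\ref{lem:noise}(b), $2\E'G_i(\bar\mu_{s_i})\le\E'b_i^2\le C(h^4+\alpha_m)$. Take $\lambda=c_1N/200$ and combine \eqref{eq:lower}, \eqref{eq:upper} and Lemma~\ref{lem:noise}(c). On $\Omega$ this gives
\[
\E'w^2\le\frac CN\Big(1+|J|(h^4+\alpha_m)+\frac{|J|}N\Big).
\]
Since $\E|J|\le2MN$ and $\E[w^2\one_{\Omega^c}]\le C/N$, \eqref{eq:goal} follows.
\end{proof}

\subsection{Derivation of Proposition~\ref{prop:growth}}

A number is called dyadic if it is an integer power of two. For each dyadic $r$, fix an $r/2$-net $\mathcal N_r\subset\D$ with at most $C(1+r^{-d})$ points. A \emph{$K$-family} is a finite collection of functions $f_\kappa:\D\to\R$, with centers $x_\kappa\in\D$ and dyadic numbers $a_\kappa\le r_\kappa$, such that
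\begin{itemize}
\item $f_\kappa$ is $Ka_\kappa$-Lipschitz, and $U_\kappa=\{f_\kappa\ne0\}$ lies in $B(x_\kappa,r_\kappa)$;
\item for each $a$, every point lies in at most $K$ of the sets $U_\kappa$ with $a_\kappa=a$.
\end{itemize}
Summing a geometric series shows that, for every subfamily and every $z\in\D$,
\begin{equation}\label{eq:geom}
\sum_\kappa a_\kappa\one_{U_\kappa}(z)\le2K\max_\kappa a_\kappa\one_{U_\kappa}(z).
\end{equation}

The first step is to bound $d_W^2(\mu,\nu)$ by integrals of such a family. It combines Minty's (1962) parametrization of monotone maps with Lipschitz truncation (Acerbi and Fusco, 1984; Haj\l asz, 1996) and Whitney coverings (Stein, 1970).

\begin{lem}\label{lem:dec}
Let $\nu\in\W$ and $w=d_W(\mu,\nu)>0$. There is a $K$-family, with $K$ depending only on $d$ and $M$, such that $w\le a_\kappa\le r_\kappa\le C$, $x_\kappa\in\mathcal N_{r_\kappa}$, and
\begin{itemize}
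\item[(a)] $\sum_\kappa\int f_\kappa\dd(\nu-\mu)\ge w^2/2$;
\item[(b)] $\sum_\kappa a_\kappa^2r_\kappa^d\le Cw^2$;
\item[(c)] $\sum_\kappa|\int f_\kappa\dd(\sigma-\sigma')|\le Cb(w+b)$ whenever $\sigma\in\{\mu,\nu\}$, $\sigma'\in\W$ and $d_W(\sigma,\sigma')\le b$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: a test function.} Let $\chi$ be a finite convex function on $\R^d$ with $\nabla\chi\#\mu=\nu$, and set
\[
f(q)=\min_x\{\chi(x)+\tfrac12|x-2q|^2\}-|q|^2 .
\]
Then $\nabla f(q)=2q-2\operatorname{prox}_\chi(2q)$, where $\operatorname{prox}_\chi=(\id+\partial\chi)^{-1}$. Since $\id-2\operatorname{prox}_\chi$ is nonexpansive, $\nabla f$ is $2$-Lipschitz. If $z=\nabla\chi(x)$, then $\nabla f((x+z)/2)=z-x$. The Lipschitz bound along $[x,z]$ now gives $f(z)-f(x)\ge|z-x|^2/2$ and $|\nabla f(x)|\le2|z-x|$. Therefore
\begin{equation}\label{eq:test}
\int f\dd(\nu-\mu)\ge w^2/2,\qquad\int_\D|\nabla f|^2\dd x\le4Mw^2 .
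\end{equation}

\emph{Step 2: a Lipschitz maximal function.} Let $B_1$ and $B_2$ be the balls of radii $1/4$ and $1/2$ about the center of $\D$. For $x\in\D$, put
\[
g(x)=\sup_{0<\tau\le1}\frac1{|B_2|}\int_{B_2}|\nabla f((1-\tau)x+\tau y)|\dd y .
\]
This function is $2$-Lipschitz. It is at most $C$ times the Hardy--Littlewood maximal function of $|\nabla f|\one_\D$. The maximal operator is bounded on $L^2(\R^d)$, so
\begin{equation}\label{eq:g}
\int_\D g^2\dd x\le Cw^2,\qquad\|g\|_\mu\le Cw,\qquad\|g\|_\nu\le\|g\|_\mu+2w\le Cw .
\end{equation}
We claim that
\begin{equation}\label{eq:haj}
|f(x)-f(x')|\le C|x-x'|\,(g(x)+g(x')),\qquad x,x'\in\D .
\end{equation}
Let $\bar f_\tau(x)$ be the average of $f((1-\tau)x+\tau y)$ over $y\in B_1$. Differentiating in $\tau$ gives $|\bar f_\tau-f|\le C\tau g$ on $\D$. Take $\tau=|x-x'|/(\frac14+|x-x'|)$. For $x''\in[x,x']$ we have $(1-\tau)x''+\tau B_1\subset(1-\tau)x+\tau B_2$, and so $|\nabla\bar f_\tau(x'')|\le2^dg(x)$. These two bounds prove \eqref{eq:haj}.

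\emph{Step 3: truncation.} Let $a_0$ be the smallest dyadic number with $a_0\ge\max\{w,2\min g\}$. By \eqref{eq:g}, $a_0\le Cw$ and $\max g\le C$. Let $E_a=\{x\in\D:g(x)\le a\}$, which is nonempty for $a\ge a_0/2$. By \eqref{eq:haj}, $f|_{E_a}$ has a $Ca$-Lipschitz extension $f^a$ to $\D$. With the sum taken over dyadic $a$,
\[
f=f^{a_0}+\sum_{a_0\le a<\max g}(f^{2a}-f^a)\quad\text{on }\D .
\]
The first member of the family is $f^{a_0}$. For it we take $a_\kappa=a_0$, the smallest dyadic $r_\kappa\ge\max\{a_0,\sqrt d\}$, and any $x_\kappa\in\mathcal N_{r_\kappa}$.

\emph{Step 4: localization.} Fix a level $a$ in the sum, and let $\ell(x)=\operatorname{dist}(x,E_{a/2})/8$. As $g$ is $2$-Lipschitz, $\ell\ge a/32$ on $\D\setminus E_a$. Vitali's covering lemma gives finitely many points $y_l\in\D\setminus E_a$ such that, with $\ell_l=\ell(y_l)$, the balls $B(y_l,\ell_l/5)$ are disjoint and the balls $B(y_l,\ell_l)$ cover $\D\setminus E_a$. On $B(y_l,2\ell_l)$ we have $\frac34\ell_l\le\ell\le\frac54\ell_l$. Hence these doubled balls miss $E_{a/2}$, any two that meet have comparable radii, and by a volume comparison at most $C$ of them contain a given point.

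Let $\zeta_l(x)=\min\{1,(2-|x-y_l|/\ell_l)_+\}$ and $\tilde\zeta_l=\zeta_l/\max\{1,\sum_{l'}\zeta_{l'}\}$. The $\tilde\zeta_l$ are $C/\ell_l$-Lipschitz and sum to one on $\D\setminus E_a$. The function $f^{2a}-f^a$ is $Ca$-Lipschitz and vanishes on $E_a$, so it is bounded by $Ca\ell_l$ on $\D\cap B(y_l,2\ell_l)$. The functions $(f^{2a}-f^a)\tilde\zeta_l$ are therefore $Ca$-Lipschitz and sum to $f^{2a}-f^a$. Add each of them to the family, with $a_\kappa=a$, the smallest dyadic $r_\kappa\ge32\ell_l$, and a point $x_\kappa\in\mathcal N_{r_\kappa}$ nearest to $y_l$. This produces a $K$-family with sum $f$, so (a) follows from \eqref{eq:test}.

The sets $\D\cap B(y_l,\ell_l/5)$ are disjoint subsets of $\{g>a/2\}$ with volumes at least $c\ell_l^d$. Thus
\[
\sum_\kappa a_\kappa^2r_\kappa^d\le Ca_0^2+C\sum_aa^2\,|\{g>a/2\}|\le Cw^2+C\int_\D g^2\dd x,
\]
which gives (b). Finally, $x\in U_\kappa$ implies $a_\kappa\le g(x)+a_0$. By \eqref{eq:geom} and the Lipschitz bound for $g$,
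\[
\sum_\kappa|f_\kappa(x)-f_\kappa(x')|\le C|x-x'|\,\big(g(x)+|x-x'|+w\big).
\]
Integrating against an optimal coupling of $\sigma$ and $\sigma'$ and using \eqref{eq:g} gives (c).
\end{proof}

The second step compares increments of a $K$-family with $H_i$. We drop the index $i$ for now, and write $y_{-j}$ for $y$ without its $j$th coordinate. The function
\[
k_j(\xi,y_{-j})=\min\{\varphi(z)-z_{-j}\cdot y_{-j}:z\in\D,\ z_j=\xi\}
\]
is convex and Lipschitz in $\xi\in[0,1]$. Let $\eta_j(\xi,y_{-j})$ be its right derivative. It is essential that $\eta_j$ does not depend on $y_j$. For $x,y\in\D$ and $r,a>0$, define
\begin{align*}
Y(x,r)&=\{y\in\D:H(z,y)\le r^2\text{ for some }z\in\D\cap B(x,r)\},\\
\omega_{x,r,a}(y)&=\one_{Y(x,r)}(y)\sum_{j=1}^d\int_{(0,1)\cap[x_j-r,\,x_j+r]}\big(a-|\eta_j(\xi,y_{-j})-y_j|\big)_+\dd\xi .
\end{align*}

\begin{lem}\label{lem:flux}
For every $K$-family, every $\theta\in(0,1]$ and all $x,y,z\in\D$ with $H(x,y)=0$,
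\[
\sum_\kappa|f_\kappa(z)-f_\kappa(x)|\le\frac{6\sqrt d\,K^2}\theta\Big[H(z,y)+\sum_\kappa\omega_{x_\kappa,r_\kappa,\theta a_\kappa}(y)\Big].
\]
\end{lem}

\begin{proof}
Assume $z\ne x$ and write $H=H(z,y)$. Call $\kappa$ near if $y\in Y(x_\kappa,r_\kappa)$, and far otherwise.

If $\kappa$ is far, then $x\notin B(x_\kappa,r_\kappa)$, so $f_\kappa(x)=0$. If moreover $f_\kappa(z)\ne0$, then $a_\kappa\le r_\kappa<\sqrt H$. Also $|f_\kappa(z)|\le2Ka_\kappa r_\kappa$, because the segment from $z$ to $x$ leaves the ball. By \eqref{eq:geom}, the far indices contribute at most $4K^2H$.

For the near indices, choose $j$ with $|z_j-x_j|\ge|z-x|/\sqrt d$, and let $I_j$ be the interval between $x_j$ and $z_j$. The function
\[
\xi\mapsto k_j(\xi,y_{-j})+\varphi^*(y)-\xi y_j=\min\{H(z',y):z'\in\D,\ z'_j=\xi\}
\]
is convex and nonnegative. It vanishes at $x_j$ and is at most $H$ at $z_j$. It is thus monotone on $I_j$, and
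\begin{equation}\label{eq:young}
\int_{I_j}|\eta_j(\xi,y_{-j})-y_j|\dd\xi\le H .
\end{equation}
Let $\gamma(\xi)$ be the point of $[x,z]$ with $j$th coordinate $\xi$. The function $f_\kappa\circ\gamma$ is $\sqrt dKa_\kappa$-Lipschitz, and its derivative vanishes a.e.\ on its zero set. By \eqref{eq:geom},
\[
\sum_{\kappa\text{ near}}|f_\kappa(z)-f_\kappa(x)|\le\frac{2\sqrt dK^2}\theta\int_{I_j}\max_{\kappa\text{ near}}\theta a_\kappa\one_{U_\kappa}(\gamma(\xi))\dd\xi .
\]
The integrand is at most
\[
|\eta_j-y_j|+\sum_{\kappa\text{ near}}\one\{|\xi-x_{\kappa,j}|\le r_\kappa\}\,(\theta a_\kappa-|\eta_j-y_j|)_+ .
\]
Now \eqref{eq:young} and the definition of $\omega$ complete the proof.
\end{proof}

The third step shows that, at any fixed location and scale, $\omega$ has a small integral with probability bounded away from zero.

\begin{lem}\label{lem:good}
There is a constant $C_0$, depending only on $d$, $M$ and $p$, such that for all $x\in\D$ and $r,a>0$,
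\[
\mathbb P'\Big(\int\omega_{x,r,a}\dd\wh P\le C_0a^2r^d\Big)\ge\frac p2 .
\]
\end{lem}

\begin{proof}
Let $e_1,\dots,e_d$ be the coordinate vectors, $\varrho=2\sqrt d\,r$, and
\[
S=\sum_{j=1}^d\big[\varphi(x+\varrho e_j)+\varphi(x-\varrho e_j)-2\varphi(x)\big]\ge0 .
\]
Lemma~\ref{lem:noise}(a) gives $\E'S\le d\varrho^2=4d^2r^2$, also when some of the points $x\pm\varrho e_j$ lie outside $\D$. By Markov's inequality and (A3), with probability at least $3p/4$ we have both $S\le16d^2r^2/p$ and a density of $P$ bounded by $M$. Consider this event, which depends only on $P$.

Fix $y_0\in\partial\varphi(x)$. The convex function $x'\mapsto\varphi(x')-\varphi(x)-y_0\cdot(x'-x)$ is nonnegative, and its values at the points $x\pm\varrho e_j$ sum to $S$. It is therefore at most $S$ on their convex hull, which contains $B(x,2r)$. Let $y\in Y(x,r)$, with $z$ as in the definition of this set. For every unit vector $e$,
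\[
0\le H(z+re,y)=H(z,y)+\varphi(z+re)-\varphi(z)-re\cdot y\le r^2+S-re\cdot(y-y_0).
\]
Hence $Y(x,r)\subset B(y_0,\Lambda r)$ with $\Lambda=1+16d^2/p$.

Now integrate the $j$th term of $\omega_{x,r,a}$ first in $y_j$, using $\int_\R(a-|\eta_j-y_j|)_+\dd y_j=a^2$, and then in $\xi$ and $y_{-j}$. This gives
\[
\int\omega_{x,r,a}\dd P\le dM\cdot a^2\cdot2r\cdot(2\Lambda r)^{d-1}.
\]
Given $P$, the integral against $\wh P$ has this integral as its mean. By Markov's inequality, it is at most three times the right side with conditional probability at least $2/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Let $\theta\in(0,1]$ be a constant, to be chosen below. Consider all triples $(x,r,a)$ with dyadic $1/k\le a\le r\le C$ and $x\in\mathcal N_r$, where $C$ is the bound on the radii in Lemma~\ref{lem:dec}. There are at most $Ck^{d+1}$ of them. Call $i\in I$ good for $(x,r,a)$ if
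\[
\int\omega^{(i)}_{\Psi_ix,\,2r,\,\theta a}\dd\wh P_i\le C_0\theta^2a^2(2r)^d ,
\]
where $\omega^{(i)}$ is formed from $\varphi_i$. These events are independent across $i$. By Lemma~\ref{lem:good} and Hoeffding's inequality, the event $\mathcal A$ that every triple has at least $pk/4$ good indices satisfies $\mathbb P'(\mathcal A^c)\le Ck^{d+1}e^{-p^2k/8}$. Put $R=1+kd\,\one_{\mathcal A^c}$, so that $\E'R\le C$.

Let $w=d_W(\mu,\nu)$. If $w<1/k$ or $\mathcal A$ fails, then $kw^2\le R$. Otherwise take the family of Lemma~\ref{lem:dec}, whose triples are among those above. Let $\mathcal K_i$ be the set of $\kappa$ such that $i$ is good for $(x_\kappa,r_\kappa,a_\kappa)$. The functions $f_\kappa\circ\Psi_i^{-1}$, $\kappa\in\mathcal K_i$, form a $2K$-family with centers $\Psi_ix_\kappa$ and radii $2r_\kappa$.

Glue the coupling $(\id,\nabla\varphi_i)\#\rho_i$ to a coupling that attains $G_i(\nu_i)$, along their common marginal $\wh P_i$. Under the resulting law of $(x,y,z)$ we have $H_i(x,y)=0$. Write $\nu_i'=\Psi_i^{-1}\#\nu_i$ and $\rho_i'=\Psi_i^{-1}\#\rho_i$. Integrating Lemma~\ref{lem:flux} and using Lemma~\ref{lem:dec}(b) gives
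\[
\sum_{\kappa\in\mathcal K_i}\Big|\int f_\kappa\dd(\nu_i'-\rho_i')\Big|\le\frac C\theta\,G_i(\nu_i)+C\theta w^2 .
\]
Let $\beta_i=d_W(\nu_i',\nu)+d_W(\rho_i',\mu)$. By Lemma~\ref{lem:dec}(c), replacing $\nu_i'-\rho_i'$ by $\nu-\mu$ changes the left side by at most $C\beta_i(w+\beta_i)\le C\theta w^2+C\beta_i^2/\theta$. Now sum over $i$. Each $\kappa$ belongs to at least $pk/4$ of the sets $\mathcal K_i$, so Lemma~\ref{lem:dec}(a) yields
\[
\frac{pk}8\,w^2\le C\theta kw^2+\frac C\theta\sum_{i\in I}\big[G_i(\nu_i)+\beta_i^2\big].
\]
Here $C$ depends only on $d$, $M$ and $p$, and not on $\theta$. Choose $\theta$ with $C\theta\le p/16$. Since $\beta_i\le2d_W(\nu_i,\Psi_i\#\nu)+2d_W(\rho_i,\Psi_i\#\mu)$, the proposition follows.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:geo} and~\ref{lem:noise}}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
(a) The coordinate $V_j$ vanishes on the faces $\{x_j=0\}$ and $\{x_j=1\}$. Otherwise, for some $c'>0$ and all small $\Delta$ of one sign, $\id+\Delta V$ would move $\mu$-mass at least $c'|\Delta|$ to distance at least $c'|\Delta|$ from $\D$. Then (A1) would give $(c'|\Delta|)^3\le L^2\Delta^4$, which fails for small $\Delta$.

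It follows that $|V_j(x)|\le L\min\{x_j,1-x_j\}$. As $hL\le1/2$, $\Phi_s$ maps $\D$ into $\D$ and changes distances by a factor in $[\frac12,\frac32]$. Given $z\in\D$, let $x$ be the fixed point of the contraction $x\mapsto\Pi(z-shV(x))$. If $0<x_j<1$, then $\Pi$ has not altered the $j$th coordinate. The same is true if $x_j\in\{0,1\}$, since then $V_j(x)=0$. Thus $\Phi_sx=z$, and $\Phi_s$ is onto.

The remaining claims use a device familiar from stability bounds for transport maps (e.g., Manole et al., 2024): adding functions of one variable to a cost does not change its optimal couplings. Let $\chi=\frac12|\cdot|^2+\Delta\psi$ with $|\Delta|\le h_0$. Up to such functions, $\frac12|x-\nabla\chi(x')|^2$ equals $\chi(x)-\chi(x')-\nabla\chi(x')\cdot(x-x')$, which lies between $\frac14|x-x'|^2$ and $\frac34|x-x'|^2$. If $(X,\nabla\chi(X'))$ is an optimal coupling of $\mu$ and $\mo(t+\Delta)$, then $\|X-X'\|_{L^2}$ is therefore at most $\sqrt3$ times the distance between the laws of $X$ and $X'$. That distance is at most $2L\Delta^2$ by (A1). So $\|\mathrm{Log}_\mu\mo(t+\Delta)-\Delta V\|_\mu\le C\Delta^2$, and the limit \eqref{eq:V} equals $V$.

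(b), (c) For $x_\pm\in\D$, write $u=x_+-x_-$ and $v_\pm=hV(x_\pm)$, and define
\begin{align*}
\Theta(x_-,x_+)&=\tfrac14|\Phi_1x_+-\Phi_{-1}x_-|^2-h\psi(x_+)+h\psi(x_-)-\tfrac12|v_+|^2-\tfrac12|v_-|^2\\
&=\tfrac14|u|^2-\tfrac14|v_+-v_-|^2+\big[\tfrac12u\cdot(v_++v_-)-h\psi(x_+)+h\psi(x_-)\big].
\end{align*}
The bracket is the error of the trapezoidal rule for a $\frac12|u|^2$-Lipschitz function on $[0,1]$, so it is at most $|u|^2/8$ in absolute value. Also $|v_+-v_-|\le|u|/2$. Hence
\[
\tfrac1{16}|u|^2\le\Theta(x_-,x_+)\le\tfrac38|u|^2 .
\]
The pair $(\Phi_{-1}X_-,\Phi_1X_+)$ is an optimal coupling if and only if $(X_-,X_+)$ minimizes the mean of $\Theta$ among couplings of $\nu_-$ and $\nu_+$. This gives (c). The choice $X_-=X_+\sim\mu$ has $\Theta=0$, which gives (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
(a) We use the usual fixed point argument for barycenters (\'Alvarez-Esteban et al., 2016). With $\bar S=\E'\nabla\varphi_i$,
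\[
F(\bar S\#\mu_i,T_i)\le\E'\|\nabla\varphi_i-\bar S\|_{\mu_i}^2=F(\mu_i,T_i)-\|\bar S-\id\|_{\mu_i}^2 .
\]
Thus $\bar S=\id$ a.e.\ on $\D$. The Lipschitz function $\E'\varepsilon_i$ has zero gradient on $\D$ and vanishes at $0$, so it vanishes on $\D$. For $z\in\R^d$,
\[
\varepsilon_i(z)=\min_{y\in\D}\{\tfrac12|z-y|^2-\tfrac12|y|^2+\varphi_i^*(y)\}\ge\varepsilon_i(\Pi z),
\]
which gives the second claim.

(b) Let $\pi$ be an optimal coupling of $\rho_i$ and $\sigma$, chosen as a measurable function of $\rho_i$. It is independent of $\varphi_i$, and
\[
G_i(\sigma)\le\int\big[\varphi_i(z)-\varphi_i(x)-\nabla\varphi_i(x)\cdot(z-x)\big]\dd\pi(x,z).
\]
By (a), the right side has mean $\frac12d_W^2(\rho_i,\sigma)$ given $\rho_i$.

The second bound is known; we recall the smoothing argument of Ambrosio et al.\ (2019). Peyre (2018) showed that $d_W(\sigma,\sigma')\le2\sup\{\int f\dd(\sigma-\sigma'):\|\nabla f\|_\sigma\le1\}$. If $\sigma,\sigma'\in\W$ have bounded densities and that of $\sigma$ is at least $1/M$, this gives
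\begin{equation}\label{eq:peyre}
d_W^2(\sigma,\sigma')\le4M\sum_{l\in\mathbb N_0^d\setminus\{0\}}\frac{\big(\int\phi_l\dd(\sigma-\sigma')\big)^2}{\pi^2|l|^2},
\end{equation}
where $(\phi_l)$ is the orthonormal cosine basis of $L^2(\D)$. Apply the Neumann heat semigroup for time $\varsigma=m^{-2/d}$ to $\mu_i$ and $\rho_i$. This moves each measure by at most $C\sqrt\varsigma$ in $d_W$ and preserves the lower bound on the density of $\mu_i$. By \eqref{eq:peyre},
\[
\E'd_W^2(\rho_i,\mu_i)\le C\varsigma+\frac Cm\sum_{l\ne0}\frac{e^{-2\pi^2\varsigma|l|^2}}{|l|^2}\le C\alpha_m .
\]

(c) Assume $k=|J|\ge1$. On $\D$ the $\varepsilon_i$ are independent, centered and $\sqrt d$-Lipschitz. By Hoeffding's inequality, $\Xi(\mathbf z)-\Xi(\mathbf z')$ is sub-Gaussian with scale $C\sqrt k|\mathbf z-\mathbf z'|$. Let $S(\ell)$ be the supremum of $|\Xi(\mathbf z)-\Xi(\mathbf x)|$ over $\mathbf z\in\D^2$ with $|\mathbf z-\mathbf x|\le\ell$. The entropy integral of this set is at most $C\ell$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) therefore gives $\mathbb P'(S(\ell)>C\sqrt k\,\ell(1+u))\le2e^{-u^2}$ for $u\ge0$, and so $\E'S(\ell)^4\le Ck^2\ell^4$. With $\ell_j=2^j\sqrt k/\lambda$,
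\[
A_\lambda(\mathbf x)\le S(\ell_0)+\sum_{j\ge1}\big(S(\ell_j)-\lambda\ell_{j-1}^2\big)_+\le S(\ell_0)+\sum_{j\ge1}\frac{S(\ell_j)^4}{(\lambda\ell_{j-1}^2)^3}.
\]
The expectation of the right side is at most $C(k/\lambda)\sum_{j\ge0}4^{-j}$.
\end{proof}

\subsection{Derivation of Theorem~\ref{thm:one}}

Let $\mathcal Q\subset L^2(0,1)$ be the closed convex set of quantile functions of measures in $\W$. Elements of $\mathcal G$ correspond to pairs $Q=(Q_-,Q_+)\in\mathcal Q^2$. If $\wh Q$ corresponds to $\wh\pi$, the substitution $x=q_t(u)$ gives
\begin{equation}\label{eq:loss1}
\|\Gamma\wh V_t-V_t\|_\mu=\|(\wh Q_+-\wh Q_-)/(2h)-v\| .
\end{equation}
Let $U_{(1)}\le\dots\le U_{(m)}$ be uniform order statistics and $(Bq)(u)=\E q(U_{(\lceil mu\rceil)})$, with $B=\id$ if $m=\infty$. The operator $B$ is linear, preserves $\mathcal Q$, and is a contraction of $L^2(0,1)$ by Jensen's inequality. The quantile function $W_i$ of $\wh P_i$ satisfies $\E'W_i=Bq_{T_i}$ and $\E'\|W_i-Bq_{T_i}\|^2\le1$. Moreover,
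\begin{equation}\label{eq:B}
\|Bv-v\|^2\le L^2\int_0^1\E(U_{(\lceil mu\rceil)}-u)^2\dd u\le C/m .
\end{equation}

Define $\mathsf AQ=(\frac{1-s_i}2Q_-+\frac{1+s_i}2Q_+)_{i\in J}$ on $L^2(0,1)^2$, and let $Q^*=(Bq_{t-h},Bq_{t+h})\in\mathcal Q^2$. By hypothesis, $\|\E'W_i-(\mathsf AQ^*)_i\|\le2Lh^2$. Outside an event of probability at most $C/N$, each of $[-1,-\frac12]$ and $[\frac12,1]$ contains at least $N/(4M)$ of the $s_i$. In that case $\|\mathsf AQ\|^2\ge cN\|Q\|^2$ for all $Q$.

Let $\mathsf P$ be the orthogonal projection onto the range of $\mathsf A$. It acts as the hat matrix of simple linear regression, which has trace two. With $W=(W_i)_{i\in J}$, the fit $\mathsf A\wh Q$ is the projection of $\mathsf PW$ onto the closed convex set $\mathsf A\mathcal Q^2$. Such projections are nonexpansive, and the $W_i$ are independent, so
\[
cN\,\E'\|\wh Q-Q^*\|^2\le\E'\|\mathsf P(W-\mathsf AQ^*)\|^2\le2+4L^2h^4|J| .
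\]
On the exceptional event, $\|\wh Q-Q^*\|^2\le2$. Hence $\E\|\wh Q-Q^*\|^2\le C(N^{-1}+h^4)$. Finally, $\|(Q^*_+-Q^*_-)/(2h)-Bv\|\le Lh$. The theorem now follows from \eqref{eq:loss1} and \eqref{eq:B}. \qed

\subsection{Derivation of Theorem~\ref{thm:low}}

In all constructions $T$ is uniform on $[0,1]$, $\mo(t)$ is the uniform distribution $\mu$ on $\D$, and $\gamma_0>0$ is a sufficiently small constant. We use the following consequence of \eqref{eq:split} with $\wh P=P$. If $\sigma$ has a positive density on $\D$, and $P=S\#\sigma$ for a random gradient of a convex function $S:\D\to\D$ with $\E S=\id$, then $\sigma$ is a Fr\'echet mean of $P$. Fix a smooth function $\zeta$ supported in $[-1,1]$ with $\zeta(0)=0$ and $\zeta'(0)=1$.

\begin{proof}[Proof of (a)]
Let $S_\vartheta(x)=x+\vartheta(2\pi)^{-1}\sin(\pi x_1)e_1$. For $|\vartheta|\le1$, the density of $S_\vartheta\#\mu$ lies in $[2/3,2]$. Put $h=n^{-1/5}$ and $\vartheta(\tau)=\gamma h^2\zeta((\tau-t)/h)$, with $\gamma\in\{0,\gamma_0\}$. Let $P=S_Y\#\mu$, where $Y\in\{-1,1\}$ has conditional mean $\vartheta(T)$. The criterion above, applied to the maps $S_Y\circ S_{\vartheta(\tau)}^{-1}$, gives $\mo(\tau)=S_{\vartheta(\tau)}\#\mu$. Since $|\vartheta''|\le C\gamma_0$, both laws lie in $\mathcal F$, and $V_t=\gamma h(2\pi)^{-1}\sin(\pi x_1)e_1$.

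The Kullback--Leibler divergence between the two laws of $(T_i,Y_i)_{i\le n}$ is at most $n\int\vartheta^2\le C\gamma_0^2$. The data are generated from these variables in the same way under both laws. The two gradients are at distance of order $h$, so Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) gives a risk of at least $cn^{-2/5}$.

The second term comes from a hypercube of spatial perturbations, as in Yi et al.\ (2026). Let $m<\infty$, $1/h=\lceil(nm)^{1/(d+3)}\rceil$, and let $b\ne0$ be smooth with compact support in $(0,1)^d$. For binary $\sigma_l$, $l\in\{0,\dots,1/h-1\}^d$, set
\[
\psi_\sigma(x)=\gamma_0h^2\sum_l\sigma_l\,b(x/h-l),\qquad
P=\mo(T)=\big(\id+h\zeta((T-t)/h)\nabla\psi_\sigma\big)\#\mu .
\]
These maps preserve each cell $h(l+\D)$, and the densities are $1+O(\gamma_0h)$. The field $\nabla\psi_\sigma$ is $C\gamma_0$-Lipschitz and bounded by $C\gamma_0h$, and $|h\zeta(\Delta/h)-\Delta|\le C\Delta^2/h$. Hence these laws lie in $\mathcal F$, with $V_t=\nabla\psi_\sigma$.

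Changing one $\sigma_l$ alters the density only on one cell, and only when $|T-t|\le h$. The divergence between the corresponding laws of the data is thus at most $Cnm\gamma_0^2h^{d+3}\le C\gamma_0^2$. The gradient changes only on that cell, by an amount of order $h^{d+2}$ in squared norm. There are $h^{-d}$ cells, so Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk of at least $ch^2$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $b\ne0$ be smooth with compact support in $(1/3,2/3)$ and $\int b=0$. For $\gamma\in\{0,\gamma_0\}$, let $\sigma_\tau$ have density $1+\gamma(\tau-t)b(x_1)b(x_2)$. Let $\psi$ be the cosine series solution of $-\operatorname{div}\nabla\psi=b(x_1)b(x_2)$. It is smooth and has zero normal derivative on the faces of $\D$. The map $\id+\Delta\gamma\nabla\psi$ is thus a diffeomorphism of $\D$, and it pushes $\mu$ to a density that is uniformly within $C\gamma^2\Delta^2$ of the density of $\sigma_{t+\Delta}$. By \eqref{eq:peyre}, the curve $\tau\mapsto\sigma_\tau$ satisfies (A1) with gradient $\gamma\nabla\psi$. It also satisfies (A2).

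Let $g$ be the piecewise linear function through $(0,0)$, $(\frac13,\frac12)$, $(\frac23,\frac12)$ and $(1,1)$, and put
\[
S'(x)=(g(x_1),\,2x_2-g(x_2),\,x_3,\dots,x_d),\qquad S''=2\,\id-S' .
\]
Both maps are gradients of convex functions and map $\D$ into $\D$. Given $T=\tau$, let $P=\sigma_\tau$ with probability $1/(2n)$. Otherwise let $P$ equal $S'\#\sigma_\tau$ or $S''\#\sigma_\tau$ with equal probability. All three measures are atomless, because $2\,\id-g$ is strictly increasing. By the criterion above, $\sigma_\tau$ is a Fr\'echet mean of the last two, and the first component makes it the unique Fr\'echet mean of $P$. So both laws lie in $\mathcal F'$.

Since $g$ is constant on the support of $b$ and $\int b=0$, we have $S'\#\sigma_\tau=S'\#\mu$ and $S''\#\sigma_\tau=S''\#\mu$. The data under $\gamma=0$ and $\gamma=\gamma_0$ can therefore be coupled to coincide with probability at least $(1-1/(2n))^n\ge1/2$. The two gradients are at distance $\gamma_0\|\nabla\psi\|_\mu>0$, which does not depend on $n$. This proves (b).
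\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}
\noindent\hspace*{-1.5em}Acerbi, E. and Fusco, N. (1984). Semicontinuity problems in the calculus of variations. \emph{Arch. Ration. Mech. Anal.} 86.

\'Alvarez-Esteban, P. C., del Barrio, E., Cuesta-Albertos, J. A. and Matr\'an, C. (2016). A fixed-point approach to barycenters in Wasserstein space. \emph{J. Math. Anal. Appl.} 441.

Ambrosio, L., Gigli, N. and Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser.

Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} 173.

Bigot, J., Gouet, R., Klein, T. and L\'opez, A. (2018). Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. \emph{Electron. J. Stat.} 12.

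Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: Three sampling regimes. arXiv:2612.35086.

Carlier, G., Delalande, A. and M\'erigot, Q. (2024). Quantitative stability of barycenters in the Wasserstein space. \emph{Probab. Theory Related Fields} 188.

Chen, Y. and M\"uller, H.-G. (2021). Wasserstein gradients for the temporal evolution of probability distributions. \emph{Electron. J. Stat.} 15. arXiv:1809.03498.

Chewi, S., Maunu, T., Rigollet, P. and Stromme, A. J. (2020). Gradient descent algorithms for Bures--Wasserstein barycenters. \emph{Conference on Learning Theory}.

Fan, J. and M\"uller, H.-G. (2024). Conditional Wasserstein barycenters and interpolation/extrapolation of distributions. arXiv:2107.09218.

Fletcher, P. T. (2013). Geodesic regression and the theory of least squares on Riemannian manifolds. \emph{Int. J. Comput. Vis.} 105.

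Haj\l asz, P. (1996). Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.} 5.

Karimi, A., Ripani, L. and Georgiou, T. T. (2020). Statistical learning in Wasserstein space. arXiv:2004.07875.

Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A. J. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.} 25.

Li, P., Zhu, C. and Chen, X. (2026). Smoothed estimation of Wasserstein barycenters. arXiv:2605.03300.

Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.} 52.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29.

Park, J. and Gaynanova, I. (2026). Fr\'echet regression of multivariate distributions with nonparanormal transport. arXiv:2603.07014.

Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47.

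Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24.

Sch\"otz, C. (2022). Nonparametric regression in nonstandard spaces. \emph{Electron. J. Stat.} 16.

Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.

Wang, X.-J. (1995). Some counterexamples to the regularity of Monge--Amp\`ere equations. \emph{Proc. Amer. Math. Soc.} 123.

Yi, S., Balakrishnan, S. and Mena, G. (2026). Minimax estimation of velocity fields from snapshots and trajectories. arXiv:2612.36014.
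\par\endgroup

\end{document}
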